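# INFINITE ARMS BANDIT: WHEN TO LEAVE AN ARM THAT HAS NEVER FAILED

Claude

*Autonomous unpublished manuscript*

> Chan and Hu (2018) extended the regret lower bound of Berry et al. (1997) from Bernoulli rewards to rewards that are bounded above. Their bound charges each new arm the mean of its first positive loss, on the grounds that an arm should be kept while its record is perfect. We ask whether it should, and find that in general it should not. Discarding arms whose record stays perfect for too long can lower the regret by any constant factor when losses are bounded, and by a power of the horizon when they are not. In particular the bound is false as stated. We derive a corrected bound and attain it with an impatient version of their confidence bound target (CBT) algorithm. This gives the optimal regret to first order for bounded losses, with no regularity condition on the prior. It also gives new rates, with constants, when losses are rare and large. If the loss distributions are bounded and unknown, then under a mild limit condition the optimal regret can be approached within any factor $1+\epsilon$, but no algorithm achieves the factor 1.

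## 1 Introduction

Berry, Chen, Zame, Heath and Shepp (1997) studied a bandit with an unlimited supply of Bernoulli arms whose means are uniformly distributed. They placed the smallest regret over $n$ trials asymptotically between $\sqrt{2n}$ and $2\sqrt n$. Bonald and Proutière (2013) closed the gap at $\sqrt{2n}$ and treated power-law priors. Chan and Hu (2018) went on to general rewards that are bounded above. In their formula the reward distributions enter through one number $\lambda$, the mean of the first positive loss of a random arm.

Wang, Audibert and Munos (2008), Bayati et al. (2020), Suk and Kim (2025) and Osband (2026) obtained rates for other versions of the problem, with light-tailed rewards and power-law priors. As far as we know, the result of Chan and Hu is still the most general one with an exact constant.

The algorithms of the first three papers never leave an arm before it has produced a positive loss. We call such algorithms *loyal*. Loyalty is a weak form of the stay-with-a-winner rule, which is optimal for independent Bernoulli arms (Berry, 1972), though not always for dependent ones (Bradt, Johnson and Karlin, 1956). It is also the reason given by Chan and Hu for regarding $\lambda$ as the cost of exploring an arm.

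In this paper we ask how long one should wait for the first loss, and what a new arm really costs. There are two reasons to stop waiting. A perfect record suggests that the losses of the arm are rare and large, which makes it expensive to evaluate. A record can also be too good to have come from a good arm, an effect discussed outside bandits by Gunn et al. (2016).

We give a lower bound that holds at every horizon, and show that a single patience limit is enough to attain it. The ratio bound (A2) of Chan and Hu, their moment generating function conditions and the finiteness of $\lambda$ are not needed. In one example the optimal regret is asymptotically $\sqrt{3n}$, while every loyal algorithm has regret of order at least $n^{3/4}$.

Several ideas come from earlier work. The oracle that reveals an arm at its first loss is from Bonald and Proutière and from Chan and Hu, and the target is a reservation value in the sense of Weitzman (1979). Comparing each arm separately with a fixed rate is standard in index theory, see Weber (1992), and Banks and Sundaram (1992) for infinitely many arms with discounting. Our exploration cost has the form of the optimal restart cost of Luby, Sinclair and Zuckerman (1993).

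The paper is arranged as follows. Section 2 gives the set-up and Section 3 reviews the known bounds. Section 4 describes impatient CBT. Section 5 states the lower bound and its attainment, with examples. Section 6 treats unknown reward distributions. The remaining proofs are in Section 7.

## 2 Problem set-up

We work with losses, a loss being the amount by which a reward falls short of its upper bound. Let $F_1,F_2,\ldots$ be i.i.d. random distributions on $[0,\infty)$, and call their common law the prior. Given $F_k$, the losses $X_{k1},X_{k2},\ldots$ of arm $k$ are i.i.d. $F_k$, with mean $\mu_k$. Chan and Hu take $F_k$ to be a function of $\mu_k$, which we do not require.

An algorithm opens new arms in the order $1,2,\ldots$, may be randomized, and knows the horizon $n$. If it plays arm $k$ a total of $n_k$ times, its regret is
$$R_n=E\sum_k\sum_{t\le n_k}X_{kt}=E\sum_k n_k\mu_k .$$
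Let $R_n^*$ be the infimum of $R_n$ over all algorithms.

We drop the index $k$ for a generic arm, and write $P_F$ and $E_F$ when conditioning on $F$. Let
$$q=P_F(X>0),\qquad s=E_F(X\mid X>0),\qquad p(u)=P(\mu\le u),\qquad v(u)=E(u-\mu)^+,$$
so that $\mu=qs$. We assume throughout that $\mu>0$ almost surely, that $\bar\mu=E\mu<\infty$, and that $p(u)>0$ for all $u>0$.

Let $T$ be the play at which the first positive loss occurs. Given $F$, it is geometric with parameter $q$ and independent of $X_T$. For $j\ge1$ define
$$\lambda_j=E[\mu(T\wedge j)]=E(s;T\le j),\qquad w_j=E(T\wedge j),\qquad v_j(u)=E[(u-\mu)^+;T\le j].$$
Thus $\lambda_j$ and $w_j$ are the expected loss and time spent in waiting at most $j$ plays for a positive loss. The sequence $\lambda_j$ increases from $\bar\mu$ to $\lambda=\lambda_\infty=Es\le\infty$, and $\lambda_j/j$ decreases.

## 3 Preliminary background

We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if the ratio is bounded away from 0 and $\infty$. Consider:

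(A1) $p(u)\sim\frac\alpha\beta u^\beta$ as $u\to0$, for some $\alpha,\beta>0$.

(A2) $q\ge a_1\min(\mu,1)$ for some $a_1>0$.

Under (A1) put $C(\ell)=(\ell\beta(\beta+1)/\alpha)^{1/(\beta+1)}$. Then $nv(z)\to\ell$ if and only if $z\sim C(\ell)n^{-1/(\beta+1)}$.

The simplest strategy of Berry et al. is the 1-failure strategy, which discards every arm at its first positive loss. For Bernoulli losses, Bonald and Proutière showed that $R_n^*\sim C(1)n^{\beta/(\beta+1)}$. Lemma 2 of Chan and Hu asserts that
$$R_n^*\ge[1+o(1)]\,C(\lambda)\,n^{\beta/(\beta+1)}\tag{3.1}$$
if $\lambda<\infty$, (A2) holds, and $\mu$ has density $g(u)\sim\alpha u^{\beta-1}$. Their Theorem 1 states that CBT attains (3.1) under further conditions, called (B1) for integer-valued losses and (B2) for continuous losses.

**Example 1.** Let $\mu$ be uniform on $(0,1)$. Let $X=\mu$ if $\mu\le\frac12$, and let $X$ be Bernoulli$(\mu)$ otherwise. The hypotheses of (3.1) hold with $\lambda=\frac58$, and its right side is asymptotically $\sqrt{5n/4}$.

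Now play each arm once, and keep the first arm whose loss lies in $(0,n^{-1/2}]$. For $n\ge4$ this takes $\sqrt n$ arms on average, at an expected loss of $\frac12$ each. The arm kept has expected mean $\frac12n^{-1/2}$. Hence $R_n\le\sqrt n$, and (3.1) fails.

We shall see that (3.1) is correct for loyal algorithms. It is also correct for all algorithms under (B1) and for continuous losses.

## 4 Proposed methodology

The algorithm has a target $z>0$, a patience $j\in\{1,2,\ldots,\infty\}$ and a confidence coefficient $b\ge1$. It plays one arm at a time, and opens a new arm whenever it discards the current one. Let $S_t$ be the total loss in the first $t$ plays of the current arm. For $t>T$ define the confidence bound
$$L_t=\frac{S_t-S_T-b(1+zT)}{t-T}.$$

**Impatient CBT**

1. Play the arm until its first positive loss, but at most $j$ times. If all $j$ losses are zero, discard it.
2. If $T\le j$ and $X_T>bzT$, discard it.
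3. Otherwise continue, and discard it at the first $t>T$ with $L_t>z$.

Step 1 is the new feature. It sacrifices some good arms in order to limit the exposure to rare large losses.

Step 2 is the quick rejection test of CBT, applied once. It removes nearly all arms with $\mu$ far above $z$, at the price of one positive loss.

Step 3 sorts the arms whose means are comparable to $z$. For these arms $zT$ is typically of the order of $s$, so the allowance $b(1+zT)$ scales with the size of their losses. We avoid the sample variance used in CBT. It vanishes after one play, so CBT discards any arm whose very first loss exceeds the target.

## 5 Optimality

Section 5.1 gives the lower bound, and Section 5.2 shows when it is attained.

### 5.1 Regret lower bound

Suppose that $\mu$ were revealed at the first positive loss, and that we kept the first arm with $T\le j$ and $\mu\le z$. Ignoring the time spent searching, the regret would be
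$$nz+\frac{\lambda_j-nv_j(z)}{P(T\le j,\ \mu\le z)}.$$
This suggests solving $nv_j(z)=\lambda_j$ for the most favorable $j$. Define $\zeta_n$ by
$$nV(\zeta_n)=1,\qquad\text{where}\quad V(u)=\sup_{j\ge1}\frac{v_j(u)}{\lambda_j}.\tag{5.1}$$
The function $V$ is convex, with $V(0)=0$ and $0<V(u)\le u/\bar\mu$ for $u>0$. Hence $\zeta_n$ is well defined and tends to 0.

A second possibility is never to keep an arm after a positive loss. The best loss per trial obtainable in this way is
$$\xi_n=\min_{1\le j\le n}\lambda_j/w_j .$$

For $0\le j\le m$ let
$$\Phi_{mj}(\zeta)=E\big[(\zeta-\mu)(T\wedge j)+(m-T)(\zeta-\mu)^+\mathbf 1_{\{T\le j\}}\big].$$
Then $\Phi_{m0}=0$, and for $j\geq1$,
$$\Phi_{mj}(\zeta)\le\zeta w_j+mv_j(\zeta)-\lambda_j,\tag{5.2}$$
$$\Phi_{mj}(\zeta)\le mv(\zeta)-E[(\mu-\zeta)^+(T\wedge j)].\tag{5.3}$$

Given an algorithm, let $J_k$ be the number of times arm $k$ would be played if all its losses were replaced by zeros, with the other arms and the randomization unchanged. This is the patience that the algorithm has for arm $k$. It is independent of $F_k$ and of the losses of arm $k$.

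**Lemma 1.** *For every algorithm and every $\zeta>0$,*
$$R_n\ge n\zeta-\sum_{k=1}^nE\,\Phi_{nJ_k}(\zeta).$$
*For a loyal algorithm, $\Phi_{nJ_k}$ may be replaced by $\Phi_{J_kJ_k}$.*

**Proof.** The true run and the modified run agree until the $T_k$th loss of arm $k$ is observed. Hence $n_k=J_k$ if $T_k>J_k$, and $T_k\le n_k\le n$ otherwise. In both cases
$$(\zeta-\mu_k)n_k\le(\zeta-\mu_k)(T_k\wedge J_k)+(n-T_k)(\zeta-\mu_k)^+\mathbf 1_{\{T_k\le J_k\}}.$$
Take expectations using the independence of $J_k$, and sum over $k$. For a loyal algorithm, $J_k$ is the number of trials left when arm $k$ is opened, so the bound $n_k\le n$ improves to $n_k\le J_k$. $\square$

**Theorem 1.**

(a) *For every $n$, $R_n^*\ge n/(\zeta_n^{-1}+\xi_n^{-1})$.*

(b) *If $\lambda<\infty$, then $R_n^*\ge[1+o(1)]n\zeta_n$.*

(c) *Every loyal algorithm has $R_n\ge n\zeta_n'$, where $nv(\zeta_n')=E[(\mu-\zeta_n')^+(T\wedge n)]$.*

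If $\lambda<\infty$, then $\zeta_n'\to0$ and $nv(\zeta_n')\to\lambda$ by dominated convergence. Under (A1), part (c) is therefore (3.1) for loyal algorithms.

### 5.2 Optimality of impatient CBT

Consider the following conditions.

(C1) There exists $A$ such that $E_FX^2\le A\mu(1+s)$ almost surely.

(C2) $\limsup_{j\to\infty}\lambda_{2j}/\lambda_j<2$.

(C3) $P_F(X\le\eta s\mid X>0)\le\psi(\eta)$ almost surely, where $\psi$ is nonrandom and $\psi(\eta)\to0$ as $\eta\to0$.

Condition (C1) restricts the spread of the positive losses of an arm, but not their size or rarity. It holds for uniformly bounded losses, and it follows from the moment generating function bounds in either (B1) or (B2). Both (C1) and (C3) hold for two-point losses on $\{0,s\}$ and for zero-inflated exponential losses, whatever the joint law of $q$ and $s$. Since $\lambda_{2j}<2\lambda_j$ always, (C2) only excludes nearly linear growth of $\lambda_j$. It is automatic when $\lambda<\infty$.

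**Theorem 2.** *Assume* (C1) *and* (C2). *Then $R_n^*\asymp n\min(\zeta_n,\xi_n)$. Moreover:*

(a) *If $\lambda<\infty$, then $R_n^*\sim n\zeta_n$.*

(b) *If $\zeta_n=o(\xi_n)$ and* (C3) *holds, then $R_n^*\sim n\zeta_n$.*

(c) *If $\xi_n=o(\zeta_n)$, then $R_n^*\sim n\xi_n$.*

*In* (a) *and* (b) *this regret is attained by impatient CBT, with suitable $j_n$, $b_n$ and $z_n\sim\zeta_n$. In* (c) *it is attained by the 1-failure strategy.*

For bounded losses, part (a) needs nothing beyond the standing assumptions of Section 2.

The cost of exploring an arm can be read off if the waiting times of the best arms have a limit:

(A3) $\pi_j=\lim_{u\to0}P(T\le j\mid\mu\le u)$ exists for each finite $j$.

We put $\pi_\infty=1$, and interpret a ratio with zero denominator as $\infty$.

**Theorem 3.** *Assume* (A1), (A3), (C1) *and $\lambda<\infty$. Then*
$$R_n^*\sim C(\lambda^*)\,n^{\beta/(\beta+1)},\qquad\text{where}\quad\lambda^*=\min_{1\le j\le\infty}\frac{\lambda_j}{\pi_j}.$$
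*Impatient CBT with a minimizing $j$ and $z=C(\lambda^*)n^{-1/(\beta+1)}$ satisfies $\lim_{b\to\infty}\limsup_{n\to\infty}R_n/R_n^*=1$.*

The minimum exists because $\lambda_j/\pi_j\ge\lambda_j\to\lambda$, and it lies in $[\bar\mu,\lambda]$. Under these hypotheses (3.1) holds if and only if $\pi_j\le\lambda_j/\lambda$ for all $j$. This is the case under (B1), where $\pi_j=0$ for finite $j$, and for continuous losses, where $\lambda_1=\lambda$. It is also the case whenever $q$ is a nondecreasing function of $\mu$.

In the next three examples $X$ equals $\mu/q$ with probability $q$ and 0 otherwise, so (C1) and (C3) hold.

**Example 2** (patience 1). Let $q$ be independent of $\mu$, so that a perfect record says nothing about the mean. Then $\lambda_j=\bar\mu w_j$, $\xi_n=\bar\mu$ and $v_j=P(T\le j)\,v$. Since $E_F(T\wedge j)$ decreases in $q$,
$$P(T\le j)=E[qE_F(T\wedge j)]\le w_jEq,$$
with equality at $j=1$. The best patience is therefore 1: every arm whose first reward is perfect is discarded. A new arm costs $\bar\mu/Eq$, in place of $\lambda=\bar\mu E(1/q)$.

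Suppose that $\mu$ is uniform on $(0,a)$ with $a<1$, and that $q$ is $a$ or 1 with equal probabilities. The losses lie in $[0,1]$. Loyalty multiplies the regret asymptotically by at least $(1+a)/(2\sqrt a)$, which is unbounded as $a\to0$.

Suppose instead that $\mu$ and $\sqrt q$ are uniform on $(0,1)$. Then $Eq=\frac13$, $P(T>t)\sim\frac12\sqrt{\pi/t}$ and $w_j\sim\sqrt{\pi j}$. Theorems 2(b) and 1(c) give
$$R_n^*\sim\sqrt{3n},\qquad\text{whereas}\qquad R_n\ge[1+o(1)]\,\pi^{1/4}n^{3/4}\ \text{ for loyal algorithms}.$$

**Example 3** (growing patience). With probability $\frac12$ let the arm be Bernoulli with uniform mean. Otherwise let it have $\mu=1$ and $\sqrt q$ uniform on $(0,1)$. Then $\lambda_j\sim w_j\sim\frac12\sqrt{\pi j}$, so (C2) holds and $\xi_n$ is bounded away from 0. Uniformly in $j$, as $u\to0$,
$$v_j(u)\sim\tfrac12u^2\phi(ju),\qquad\phi(x)=\int_0^1(1-y)(1-e^{-xy})\,dy .$$
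Bounded values of $j$ contribute only $O(u^3)$ to $V(u)$. Hence $V(u)\sim\phi_*u^{5/2}/\sqrt\pi$, where $\phi_*=\max_x\phi(x)/\sqrt x\approx0.157$ is attained near $x=3.1$. By Theorem 2(b),
$$R_n^*\sim(\sqrt\pi/\phi_*)^{2/5}\,n^{3/5}\approx2.64\,n^{3/5}.$$
An arm is discarded if it has not failed by the time an arm at the target would have failed about three times.

**Example 4** (rare losses on the good arms). Let $\mu$ be uniform on $(0,1)$ and $q=\mu^\kappa$. The Bernoulli case is $\kappa=1$, and (A2) fails for $\kappa>1$. We have
$$R_n^*\sim\sqrt{\frac{2n}{2-\kappa}}\ \ (0\le\kappa<2),\qquad R_n^*\sim\sqrt{n\log n}\ \ (\kappa=2),\qquad R_n^*\asymp n^{1-1/\kappa}\ \ (\kappa>2).$$

The first case is Theorem 3, with $\lambda^*=\lambda=1/(2-\kappa)$. For the others, note that $v_j(u)\asymp u^2\min(1,ju^\kappa)$. Also $v_j(u)\le u^2/2$, with asymptotic equality when $ju^\kappa\to\infty$.

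For $\kappa=2$ we have $\lambda_j=\frac12\sum_{i\le j}i^{-1}$ and $w_j\asymp\sqrt j$. Hence $V(u)\sim u^2/[2\log(1/u)]$ and $\zeta_n\sim\sqrt{(\log n)/n}$. Since $\xi_n\asymp(\log n)/\sqrt n$, Theorem 2(b) applies.

For $\kappa>2$ we have $\lambda_j\sim cj^{1-2/\kappa}$ for some $c>0$, $w_j\asymp j^{1-1/\kappa}$ and $V(u)\asymp u^\kappa$. Hence $\zeta_n\asymp\xi_n\asymp n^{-1/\kappa}$. In this situation, with $\lambda=\infty$ and $\zeta_n\asymp\xi_n$, Theorem 2 gives the rate, and we do not know the constant.

## 6 Methodology for unknown reward distributions

Chan and Hu stress that CBT does not require the reward distributions to be specified. The best patience does depend on them, so we ask whether it can be learned.

Fix a law $G$ for $\mu$ on $(0,1]$ satisfying (A1). Let $\mathcal P_G$ be the class of priors under which losses lie in $[0,1]$, $\mu$ has law $G$, and (A3) holds. The algorithm is told $G$ and $n$ only. Fix $0<\epsilon<\frac14$ and $b\ge1$.

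**Empirical impatient CBT**

1. Play $h=\lceil\log n\rceil$ arms $h$ times each. For $1\le j\le\infty$ let $\hat\lambda_j$ be the average of $X_T\mathbf 1_{\{T\le j\wedge h\}}$ over these arms.
2. Among those whose average loss is at most $1/\log h$, let $\hat\pi_j$ be the fraction with $T\le j$, for $j\le h$. Take it to be zero if there are none, and put $\hat\pi_\infty=1$.
3. Let $\hat J$ be the smallest $j$ with $\hat\lambda_j\ge\hat\lambda_\infty-\epsilon$. Let $\hat\jmath$ minimize $\hat\lambda_j/\hat\pi_j$ over $\{1,\ldots,\hat J\}\cup\{\infty\}$, and let $\hat\ell$ be the point of $[\bar\mu,1]$ nearest to the minimum value.
4. Run impatient CBT on new arms, with the target $z$ solving $nv(z)=\hat\ell$. Give each arm, independently, patience $\infty$ with probability $\epsilon$ and patience $\hat\jmath$ otherwise.

The occasional infinite patience protects against a misleading pilot sample.

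**Theorem 4.**

(a) *There are $c=c(G)$ and $b=b(G,\epsilon)$ such that empirical impatient CBT satisfies $\limsup_nR_n/R_n^*\le1+c\epsilon$ for every prior in $\mathcal P_G$.*

(b) *Let $G$ be uniform. If an algorithm satisfies $R_n\sim R_n^*$ for every prior in $\mathcal P_G$ with $\pi_1>0$, then $\limsup_nR_n/R_n^*=\infty$ for some prior in $\mathcal P_G$.*

Thus no algorithm is asymptotically optimal throughout $\mathcal P_G$. Exact optimality forces an algorithm to be impatient with almost every arm when the evidence favors this. It then cannot notice that the very best arms behave differently from the nearly best.

## 7 Supplementary materials

Sections A to D below contain the proofs of Theorems 1 to 4.

### A. Proof of Theorem 1

By convexity and (5.1), $nv_j(\zeta)\le\lambda_j\zeta/\zeta_n$ for all $j$ and all $\zeta\le\zeta_n$.

(a) Take $\zeta=(\zeta_n^{-1}+\xi_n^{-1})^{-1}$. By (5.2), for $1\le j\le n$,
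$$\Phi_{nj}(\zeta)\le\lambda_j(\zeta/\xi_n+\zeta/\zeta_n-1)=0.$$
Now apply Lemma 1.

(b) Take $\zeta=(1-\epsilon)\zeta_n$, and fix $J$ with $\lambda_J\ge(1-\epsilon/2)\lambda$. For $1\le j\le J$, (5.2) gives $\Phi_{nj}(\zeta)\le\zeta J-\epsilon\bar\mu$. For $j>J$, (5.3) gives
$$\Phi_{nj}(\zeta)\le nv(\zeta)-\lambda_J+\zeta J.\tag{A.1}$$
Letting $j\to\infty$ in the convexity bound shows that $nv(\zeta)\le(1-\epsilon)\lambda$. Since $\zeta\to0$, all the $\Phi_{nj}(\zeta)$ are nonpositive for large $n$. Lemma 1 then gives $R_n^*\ge(1-\epsilon)n\zeta_n$.

(c) The ratio $E[(\mu-\zeta)^+(T\wedge m)]/m$ is nonincreasing in $m$. By (5.3), $\Phi_{mm}(\zeta_n')\le0$ for all $m\le n$, and the second statement of Lemma 1 applies. $\square$

### B. Proof of Theorem 2

Consider an algorithm that plays arms one at a time and applies the same discarding rule to each. Let $\tau\le\infty$ be the number of plays after which an arm would be discarded if there were no horizon. No arm is opened after the first one with $\tau\ge n$. By Wald's identity, for any $y>0$,
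$$R_n\le\frac{E[\mu(\tau\wedge n)]}{P(\tau\ge n)}\qquad\text{and}\qquad R_n\le ny+\frac{E(\mu\tau;\mu>y)}{P(\tau\ge n)}.\tag{B.1}$$

We use two inequalities for a random walk started at 0 with i.i.d. steps $Y$.

- If $EY<0$, the expected supremum of the walk is at most $\mathrm{Var}(Y)/(2|EY|)$ (Kingman, 1962).
- If $EY>0$, the expected overshoot at the first passage over any nonnegative level is at most $E[(Y^+)^2]/EY$ (Lorden, 1970).

Lemmas 2 and 3 concern impatient CBT. Put
$$D=E(1+zT+s;\ \mu>z,\ T\le j,\ X_T\le bzT).$$

**Lemma 2.** *Assume* (C1), *and let $0<\delta<1$ and $r\ge1$.*

(a) *On $\{\mu\le(1-\delta)z,\ T\le j,\ qT>1/r\}$ we have $P(\tau<\infty\mid F,T)\le(1+A)r/(\delta b)$.*

(b) *$E[\mu(\tau-T);\ T\le j,\ \mu\ge(1+\delta)z]\le c_1D$, where $c_1=2b/\delta+4A/\delta^2$.*

**Proof.** Step 3 discards the arm when a walk with steps $X-z$ first exceeds $b(1+zT)$. Given $F$, this walk is independent of $(T,X_T)$.

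(a) On the stated event $s=\mu/q\le rzT$. By Markov's inequality, Step 2 discards the arm with probability at most $r/b$. By Kingman's and Markov's inequalities, Step 3 does so with probability at most
$$\frac{A\mu(1+s)}{2(z-\mu)\,b(1+zT)}\le\frac{Ar}{2\delta b}.$$

(b) Here $\mu/(\mu-z)\le2/\delta$. For an arm that reaches Step 3, Wald's identity and Lorden's inequality give
$$\mu E(\tau-T\mid F,T,X_T)\le\frac2\delta\Big[b(1+zT)+\frac{2A(1+s)}\delta\Big]\le c_1(1+zT+s).\qquad\square$$

**Lemma 3.** *We always have $D\le(2+1/\bar\mu)\lambda_j$. Let $z\to0$ with $b$ fixed. If $\lambda<\infty$, then $D\to0$ uniformly in $j$. If* (C3) *holds and $zw_j=o(\lambda_j)$, then $D=o(\lambda_j)$.*

**Proof.** On $\{\mu>z\}$ we have $zT\le\mu T$. Together with $\lambda_j\ge\bar\mu$ this gives the first claim. It also gives $D\le E(1+\mu T+s;\ X_T\le bzT)$. Since $X_T>0$ and $E\mu T=Es=\lambda$, the second claim follows by dominated convergence.

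If $X_T\le bzT$, then either $X_T\le\eta s$ or $s\le bzT/\eta$. Hence
$$D\le P(X_T\le bzT)+(1+b/\eta)zw_j+\psi(\eta)\lambda_j .$$
Let $z\to0$ and then $\eta\to0$ for the third claim. $\square$

**Proof of Theorem 2.** The lower bounds are in Theorem 1. Write $\zeta=\zeta_n$ and $\xi=\xi_n$.

*Step 1: bounds in terms of $\xi$.* Let $j\le n$ attain $\xi$, and discard each arm after $T\wedge j$ plays. The number $K$ of arms opened satisfies $\sum_{k\le K}(T_k\wedge j)\le2n$. By Wald's identity $EK\le2n/w_j$, and so $R_n^*\le\lambda_jEK\le2n\xi$.

Now suppose that $\xi<\zeta/4$. From $w_j\le jp(\zeta/2)+2\lambda_j/\zeta$ and $\lambda_j/j\ge\lambda_n/n$ we get
$$p(\zeta/2)\ge\frac{\lambda_n}n\Big(\frac1\xi-\frac2\zeta\Big).$$
Also $P(T\le n,\ \mu\le\zeta/2)\le2v_n(\zeta)/\zeta\le2\lambda_n/(n\zeta)$. Subtracting gives $P(T>n)\ge(\lambda_n/n)(1/\xi-4/\zeta)$. By (B.1) the 1-failure strategy has
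$$R_n\le\frac{\lambda_n}{P(T>n)}\le\frac{n\xi}{1-4\xi/\zeta},$$
which proves (c).

*Step 2: few good arms fail unusually early.* Fix $0<\epsilon\le\frac13$. Let $H=\{\mu\le(1+\epsilon)\zeta\}$ and
$$\Theta=\sup_{i\ge1}\frac{n\zeta P(H,\ T\le i)}{\lambda_i}.$$
Then $\Theta\le n\zeta/\bar\mu<\infty$, and $\Theta\ge nV(\zeta)=1$.

For integers $r\ge1$ let $\omega_r=\sup_i\lambda_{ri}/(r\lambda_i)$. Since $\lambda_{2i}<2\lambda_i$ for each $i$, (C2) gives $\omega_2<1$. Hence $\omega_{2^m}\le\omega_2^m\to0$. For the geometric distribution,
$$P_F(T\le i,\ qT\le1/r)\le\min(qi,1/r)\le\tfrac2rP_F(T\le ri).$$
Therefore, for all $i$,
$$n\zeta P(H,\ T\le i,\ qT\le1/r)\le2\omega_r\Theta\lambda_i.\tag{B.2}$$

*Step 3: a crude bound.* Choose a patience $i$ whose ratio in the definition of $\Theta$ is at least $\Theta/2$. Take $\delta=\epsilon$ and $z=(1+3\epsilon)\zeta$, so that $\mu\le(1-\delta)z$ on $H$. Take $r$ with $\omega_r\le\frac18$, and $b=2(1+A)r/\delta$. By (B.2) and Lemma 2(a),
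$$P(\tau=\infty)\ge\frac{\Theta\lambda_i}{8n\zeta}.$$
By Lemmas 2(b) and 3, $E[\mu\tau;\ \mu>(1+\delta)z]\le[1+c_1(2+1/\bar\mu)]\lambda_i$. The second inequality in (B.1) now gives
$$R_n\le(1+5\epsilon+c_2/\Theta)\,n\zeta,\tag{B.3}$$
where $c_2$ depends only on $\epsilon$ and the prior. As $\Theta\ge1$, we have $R_n^*=O(n\zeta)$. With Step 1 this proves $R_n^*\asymp n\min(\zeta,\xi)$.

*Step 4: the constant in (a) and (b).* Fix $M\ge c_2/\epsilon$. If $\Theta>M$, then (B.3) gives $R_n\le(1+6\epsilon)n\zeta$. It remains to treat those $n$ for which $\Theta\le M$.

By (5.1) there is a finite $j=j_n$ with
$$nv_j(\zeta)\ge[1-o(1)]\lambda_j.\tag{B.4}$$
In case (b) we may take $j\le n$. Indeed for $j>n$,
$$n[v_j(\zeta)-v_n(\zeta)]\le n\zeta P(T>n)\le\zeta w_n=o(\lambda_n),$$
so (B.4) also holds with $n$ in place of $j$. Thus $\zeta w_j=o(\lambda_j)$ in case (b).

We place the target where few arms lie. Divide $(\zeta,(1+\epsilon)\zeta]$ into $m=\lceil M/\epsilon\rceil$ equal intervals. One of them, say $(y,y']$, satisfies
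$$n\zeta P(T\le j,\ y<\mu\le y')\le\epsilon\lambda_j .$$
Let $z$ be its midpoint and $\delta=\epsilon/(4m)$. Then $y\le(1-\delta)z$ and $y'\ge(1+\delta)z$. Choose $r$ and then $b$, neither depending on $n$, so that
$$[2\omega_r+(1+A)r/(\delta b)]M\le\epsilon.$$

Let $P_0=P(T\le j,\ \mu\le y)$. By (B.4), $\lambda_j\le[1+o(1)]n\zeta P_0$. By (B.2) and Lemma 2(a),
$$P(\tau=\infty)\ge P_0-\frac{\epsilon\lambda_j}{n\zeta}\ge[1-\epsilon-o(1)]P_0 .$$
Split the plays after $T$ according to whether $\mu\le y$, $y<\mu\le y'$ or $\mu>y'$. Lemma 2(b) gives
$$E[\mu(\tau\wedge n)]\le\lambda_j+[nyP_0-nv_j(y)]+2\epsilon\lambda_j+c_1D .$$
Here $nv_j(y)\ge[1-o(1)]\lambda_j$ by (B.4), and $D=o(\lambda_j)$ by Lemma 3. The right side is therefore at most $[1+3\epsilon+o(1)]n\zeta P_0$. By (B.1),
$$R_n\le\Big[\frac{1+3\epsilon}{1-\epsilon}+o(1)\Big]n\zeta .$$
In both cases the target lies in $[\zeta,(1+3\epsilon)\zeta]$. Letting $\epsilon\to0$ sufficiently slowly proves (a) and (b). $\square$

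Note that $\Theta\le nV(3\zeta_n)$. If $V(3u)=O(V(u))$, as in all our examples, then $M$ can be chosen so that $\Theta\le M$ for all $n$. The patience used is then the near-maximizer in (B.4).

### C. Proof of Theorem 3

By (A3), for each fixed $j\le\infty$,
$$v_j(u)=\int_0^uP(T\le j,\ \mu\le x)\,dx=[\pi_j+o(1)]v(u).$$
For $j>J$ we have $v_j/\lambda_j\le v/\lambda_J$, and $\lambda_J\to\lambda$. It follows that $V(u)\sim v(u)/\lambda^*$, so $nv(\zeta_n)\to\lambda^*$. The first claim follows from Theorem 2(a).

For the second claim put $\rho=1/r+(1+A)r/(\delta b)$. Since $P_F(qT\le1/r)\le1/r$, Lemma 2 gives
$$P(\tau=\infty)\ge P(T\le j,\ \mu\le(1-\delta)z)-\rho\,p(z),$$
$$E[\mu(\tau\wedge n)]\le\lambda_j+nE[\mu;\ T\le j,\ \mu\le(1+\delta)z]+c_1D.$$
Suppose that $nv(z)=\ell+o(1)$. By (A1), $nzp(z)=(\beta+1)\ell+o(1)$. By (A1) and (A3),
$$E(\mu;\ T\le j,\ \mu\le u)=[\pi_j+o(1)]\tfrac\beta{\beta+1}up(u).$$
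Hence by (B.1) and Lemma 3, whenever the denominator below is positive,
$$\frac{R_n}{nz}\le\frac{\lambda_j/\ell+\beta\pi_j(1+\delta)^{\beta+1}}{(\beta+1)[\pi_j(1-\delta)^\beta-\rho]}+o(1).\tag{C.1}$$
This holds uniformly for $\ell$ in compact subsets of $(0,\infty)$. Take $\ell=\lambda^*=\lambda_j/\pi_j$, and let $b\to\infty$, $r\to\infty$ and $\delta\to0$, in that order. The bound tends to 1. $\square$

### D. Proof of Theorem 4

**Proof of (a).** Here $A=1$ and $\lambda\le1$, and the pilot costs at most $h^2=o(R_n^*)$. Choose $\delta$, $r$ and $b$ so that
$$(1+\delta)^{\beta+1}\le1+\epsilon,\qquad(1-\delta)^\beta\ge1-\epsilon,\qquad\rho\le\epsilon^2.$$

Condition on the pilot and apply the first inequality of (B.1) to Step 4 of the algorithm. Its numerator is at most that for patience $\infty$, and its denominator is at least $\epsilon$ times that for patience $\infty$. The estimates of Section C then show that the conditional regret is $O(R_n^*)$, uniformly over pilot outcomes. We may therefore ignore pilot outcomes of vanishing probability.

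By Hoeffding's inequality, with probability tending to 1, all $h$ average losses are within $h^{-1/3}=o(1/\log h)$ of the arm means. Moreover $hp(1/\log h)\to\infty$. By (A1), (A3) and Chebyshev's inequality, $\hat\pi_j\to\pi_j$ and $\hat\lambda_j\to\lambda_j$ in probability, for each fixed $j\le\infty$.

Consequently, with probability tending to 1, $\hat J$ is bounded by a constant and $\lambda_{\hat J}\ge\lambda-2\epsilon$. Any $j>\hat J$ then has $\lambda_j/\pi_j\ge\lambda-2\epsilon$. Restricting the minimization as in Step 3 thus raises the minimum by at most $2\epsilon$, and
$$\hat\ell=\lambda_{\hat\jmath}/\pi_{\hat\jmath}+o_P(1)\le\lambda^*+2\epsilon+o_P(1).$$

With randomized patience, (C.1) holds with $\lambda_j$ and $\pi_j$ replaced by their averages. The first average is at most $(1+\epsilon/\bar\mu)\lambda_{\hat\jmath}$, and the second is at least $\max(\pi_{\hat\jmath},\epsilon)$. The conditional regret is therefore at most
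$$\Big[\frac{1+\epsilon/\bar\mu}{1-2\epsilon}+o_P(1)\Big]nz.$$
Finally $nz\le[1+2\epsilon/\bar\mu+o_P(1)]R_n^*$ by Theorem 3, and (a) follows. $\square$

**Proof of (b).** For a function $f$ on $(0,1)$ with $u\le f(u)\le1$, define a prior $\Pi_f$ as follows. The mean $\mu$ is uniform. Given $\mu$, we take $q=\mu$ with probability $\mu$, and $q=f(\mu)$ otherwise. The loss is $\mu/q$ with probability $q$, and 0 otherwise.

Suppose that $f$ equals a constant $q_0\in(0,\frac12]$ near 0. Then $\pi_j=1-(1-q_0)^j$, so by hypothesis the algorithm is asymptotically optimal under $\Pi_f$.

*The algorithm is rarely patient under $\Pi_f$.* We have
$$\lambda-\lambda_j\ge\int_0^1u(1-u)^j\,du=\frac1{(j+1)(j+2)},$$
which exceeds $\lambda(1-\pi_j)$ for large $j$. Hence $\lambda^*<\lambda$, and we can fix $J$ with $\Delta=\lambda_J-\lambda^*>0$.

Let $\zeta=(1-\epsilon)\zeta_n$. By Section A, all $\Phi_{nj}(\zeta)\le0$ for large $n$. By (A.1) and $nv(\zeta_n)\to\lambda^*$, also $\Phi_{nj}(\zeta)\le-\Delta/2$ for $j>J$. Lemma 1 gives
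$$R_n\ge(1-\epsilon)n\zeta_n+\frac\Delta2\sum_kP(J_k>J).$$
Since $R_n\sim n\zeta_n\asymp\sqrt n$ and $\epsilon$ is arbitrary,
$$\sum_kP(J_k>J)=o(\sqrt n).\tag{D.1}$$

*A small change of prior defeats it.* Fix $M\ge1$, and put
$$u=M/\sqrt n,\qquad N=\lceil M\sqrt n\rceil,\qquad q_1=\min\{q_0/2,\ 1/(100M^2J)\}.$$
For large $n$ we have $u\le q_1$. Let $\tilde f=q_1$ on $(0,u]$ and $\tilde f=f$ elsewhere, and write $\tilde P$ for probability under $\Pi_{\tilde f}$.

Call arm $k$ special if $k\le N$ and $\mu_k\le u$. Define two events:

- $Z$: there are at most $20M^2$ special arms, and the first $J$ losses of each are zero.
- $B$: some special arm is played a $(J+1)$th time while at most $N$ arms have been opened.

The expected number of special arms is at most $2M^2$, so $\tilde P(Z^c)\le\frac1{10}+2M^2Jq_1\le0.12$.

On $Z\cap B$ some special arm has $J_k>J$. Since $J_k$ is independent of $\mu_k$, (D.1) gives
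$$P(Z\cap B)\le u\sum_kP(J_k>J)\to0.$$
Given $\mu_1,\ldots,\mu_N$ and $Z$, the event $B$ depends only on the randomization and the nonspecial arms among the first $N$. It thus has the same conditional probability under both priors. Moreover $P(Z\mid\mu_1,\ldots,\mu_N)\ge2^{-20M^2J}$ whenever there are at most $20M^2$ special arms. Hence
$$\tilde P(Z\cap B)\le2^{20M^2J}P(Z\cap B)\to0,$$
and $\tilde P(B^c)\ge\frac12$ for large $n$.

On $B^c$, either more than $N$ arms are opened, or at least $n-NJ\ge n/2$ trials go to arms with mean above $u$. One of these two events has probability at least $\frac14$. The first play of each new arm has expected loss $\frac12$. In either case, for all large $n$,
$$R_n\ge M\sqrt n/8\quad\text{under }\Pi_{\tilde f}.\tag{D.2}$$

*Iteration.* The function $\tilde f$ is again a positive constant near 0, so the construction can be repeated. Start from $f_0=\frac12$ on $(0,\frac12]$ and $f_0=1$ elsewhere. At stage $i$ take $M=i$. This gives $f_i$, $n_i$ and $u_i=i/\sqrt{n_i}$ satisfying (D.2), and we choose the horizons so large that $u_{i+1}\le n_i^{-2}$.

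The limit $f_\infty$ agrees with $f_i$ on $(u_{i+1},1)$ and tends to 0 at 0. Under $\Pi_{f_\infty}$ we thus have $\pi_j=0$ for all finite $j$, and the prior lies in $\mathcal P_G$.

Coupling the first $n_i$ arms shows that the regrets at horizon $n_i$ under $\Pi_{f_i}$ and $\Pi_{f_\infty}$ differ by at most $n_i^2u_{i+1}\le1$. Hence $R_{n_i}\ge i\sqrt{n_i}/8-1$ under $\Pi_{f_\infty}$, whereas $R_n^*\le[1+o(1)]\sqrt{2n}$ by Theorem 3. $\square$
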